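# SHORT PROOFS OF THE REGRET BOUNDS FOR APPROXIMATE POSTERIORS

Claude

*Autonomous unpublished manuscript*

Andrews and Shapiro (2026) bound the regret of Bayesian agents who act on an approximate posterior. We derive their fundamental bound and its sharpness from one identity with a three-sentence proof. That proof condenses the original without changing its idea. The larger simplification concerns the form of the bound used in practice, which is stated in the signed Kolmogorov metric. We obtain it by splitting a function into two monotone parts and integrating over their level sets. A further argument lowers the constant from $2\lambda(2\omega^2-1)$ to $2\lambda\omega^2$, where $\lambda$ bounds the loss and $\omega$ bounds the prior density ratio. A three-state example shows that the new constant is the best possible.

KEYWORDS: Posterior regret, signed Kolmogorov distance, Koksma's inequality.

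## 1. INTRODUCTION

READERS OF EMPIRICAL RESEARCH usually act on a summary of a posterior distribution. Andrews and Shapiro (2026), henceforth AS, ask how much a reader can lose by taking the summary to be exact. Their main theorem bounds this regret by the value of a program over pairs of loss profiles, and shows that the bound is sharp. They then bound the program on both sides by multiples of the signed Kolmogorov (SK) metric, on which their practical recommendations rest.

In this paper, we give short, self-contained proofs of these results at full strength.

We start with the main theorem. A comparison between two of an agent's actions is a feasible point of the program, and every feasible point is such a comparison for some loss. This gives one identity that covers the bound and its sharpness, whether or not optimal actions exist. The gain at this step is only one of economy. The proof in AS is already elementary, the reduction to two actions is theirs, and we do not have a conceptually simpler one.

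We then take up the passage to the SK metric, where most of the work in AS lies. They first identify the SK metric with the metric generated by intervals. They then show, in a supplemental lemma that they describe as similar to arguments in Müller (1997), that intervals generate the same metric as functions of bounded signed variation.¹ Our upper bound needs neither step. The SK metric is the sum of two one-sided gaps between distribution functions. One gap controls the increasing part of a function, and the other controls its decreasing part.

The paper thus makes two contributions. The first is the shorter derivation. Its key inequality belongs to the family of Koksma's inequality (Kuipers and Niederreiter (1974, Chapter 2, Theorem 5.1)), and we do not claim it as new. Our proof adapts that of Berkes and Borda (2020, Lemma 1), who use monotone parts and level sets for the ordinary Kolmogorov metric. Applying their result directly would lose a factor of two, which we avoid by keeping track of signs.²

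The second contribution is the optimal constant in the SK bound, which to our knowledge is new. It follows from a sharp estimate of how much reweighting can increase the SK distance between two distributions. Sprungk (2020) and Garbuno-Inigo, Helin, Hoffmann, and Hosseini (2023) give related stability estimates in total variation and other metrics. The short proofs of the results of AS do not depend on this estimate.

Section 2 sets out the model and the fundamental bound. Section 3 derives the SK bound, and Section 4 finds its best constant. A running example illustrates the results, and all proofs are in the Appendix.

¹Our comparison is with the printed article and its description of the supplement, which we have not consulted.

²The SK metric is the distance underlying the test of Kuiper (1960). For Koksma's inequality on the circle, see Montgomery (1994, Chapter 1). Moser (2018) and Rossellini, Soloff, Barber, Ren, and Willett (2025) relate interval discrepancies to bounded variation in signal processing and in forecast calibration, respectively.

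## 2. A BOUND ON REGRET FROM PAIRS OF ACTIONS

This section restates the model of AS in compact notation and expresses their main theorem as an identity.

### 2.1. *Reports and Agents*

Fix the data. Let $\mu$ be the posterior on a parameter $\theta\in\Theta$ under a *central prior*, and let $\nu$ be the distribution that the analyst reports in its place. In AS these are $\pi^*(\theta|X)$ and $\hat\pi^*(\theta|X)$. We write $\mu(f)=\int f\,d\mu$.

An agent has a loss $L:\mathcal A\times\Theta\to[0,\lambda]$ in a class $\mathcal L$. The agent's prior has density $w\in\mathcal W$ with respect to the central prior, and $\mathcal W$ contains the constant $1$. The agent's true and perceived posteriors are

$$
\mu_w(f)=\frac{\mu(wf)}{\mu(w)},\qquad \nu_w(f)=\frac{\nu(wf)}{\nu(w)}.
$$

As in AS, all functions are measurable and these posteriors are taken to be well defined. The action space $\mathcal A$ has at least two elements.³

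We call $L_a=L(a,\cdot)$ the *profile* of action $a$, and write $\mathcal L(\mathcal A)=\{L_a:L\in\mathcal L,\ a\in\mathcal A\}$. Let $\mathcal L^+\supseteq\mathcal L$ be the class of all losses whose profiles lie in $\mathcal L(\mathcal A)$.

³Only sharpness uses this condition. It is implicit in AS, whose proof takes $\mathcal A=\{0,1\}$. With a single action, regret is always zero.

### 2.2. *Regret*

An agent chooses an action $b$ that is optimal, or nearly so, under the perceived posterior. The agent's *regret* is

$$
R(L,w)=\lim_{\varepsilon\downarrow0}\ \sup\Big\{\mu_w(L_b-L_a):\ a,b\in\mathcal A,\ \ \nu_w(L_b-L_a)\le0,\ \ \nu_w(L_b)\le\inf_{a'}\nu_w(L_{a'})+\varepsilon\Big\}.
\tag{1}
$$

This is the definition in the appendix of AS. Their main text supposes that a perceived optimum exists and breaks ties against the agent, which amounts to setting $\varepsilon=0$ in (1). Our statements and proofs hold for either version.

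### 2.3. *The Fundamental Bound as an Identity*

Call a triple $(\ell_1,\ell_0,w)\in\mathcal L(\mathcal A)^2\times\mathcal W$ *feasible* if $\nu_w(\ell_1-\ell_0)\le0$, and call $\mu_w(\ell_1-\ell_0)$ its *value*. The bound of AS is

$$
\bar R=\sup\{\mu_w(\ell_1-\ell_0):\ (\ell_1,\ell_0,w)\text{ is feasible}\}.
\tag{2}
$$

Any triple with $\ell_1=\ell_0$ is feasible. For exact sharpness, AS assume compactness of

$$
C=\big\{\big(\mu_w(\ell_1-\ell_0),\ \nu_w(\ell_1-\ell_0)\big):\ \ell_1,\ell_0\in\mathcal L(\mathcal A),\ w\in\mathcal W\big\}\subseteq\mathbb R^2 .
$$

**THEOREM 1** (Fundamental Bound; AS, Theorem 1): *We have*

$$
\bar R=\sup_{L\in\mathcal L^+,\ w\in\mathcal W}R(L,w).
\tag{3}
$$

*In particular, $R(L,w)\le\bar R$ for all $L\in\mathcal L$ and $w\in\mathcal W$. If $C$ is compact, then $R(\bar L,\bar w)=\bar R$ for some $\bar L\in\mathcal L^+$ and $\bar w\in\mathcal W$.*

Theorem 1 says that $\bar R$ is the worst regret in any decision problem assembled from the audience's profiles. Identity (3) also contains two extensions that AS treat separately: the bound when no optimal action exists (their Theorem 2), and sharpness up to arbitrarily small slack when $C$ is not compact.

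**EXAMPLE** (Guessing a Sign): A policy has effect $\theta\in\{-1,0,1\}$. An agent guesses a sign $a\in\{-1,1\}$ and loses $L(a,\theta)=\lambda(1-a\theta)/2$. Fix $\omega\ge1$ and $0<\eta<1/2$. Listing the states in increasing order, let the central prior be $(1,2\omega,1)/(2+2\omega)$, and let

$$
w=(\omega,\omega^{-1},\omega),\qquad \mu=(0,\,1-2\eta,\,2\eta),\qquad \nu=(\eta,\,1-2\eta,\,\eta).
$$

The function $w$ integrates to one under the central prior. The distribution $\mu$ is the central posterior after a signal whose likelihood is proportional to the ratio of $\mu$ to that prior.

The report leaves the agent indifferent between the two guesses, although $a=1$ is truly better. The triple $(L_{-1},L_1,w)$ is therefore feasible, and its value is the agent's regret:

$$
R(L,w)=\lambda\,\mu_w(\theta)=\frac{2\lambda\omega^2\eta}{1+2\eta(\omega^2-1)}.
\tag{4}
$$

## 3. A DIRECT ROUTE TO THE SK METRIC

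Program (2) can be infinite-dimensional. This section bounds it by a distance that can be read from the distribution functions of $\mu$ and $\nu$.

### 3.1. *A Bound for General Classes*

For a class $\mathcal F$ of functions, let $d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}|\mu(f)-\nu(f)|$. Let $\mathcal W\cdot\mathcal L(\mathcal A)$ be the class of products $w\ell$.

**PROPOSITION 1** (AS, Proposition 1): *If $\omega^{-1}\le w\le\omega$ for all $w\in\mathcal W$, then $\bar R\le2\omega\,d_{\mathcal W\cdot\mathcal L(\mathcal A)}(\mu,\nu)$. If $\mathcal L(\mathcal A)$ contains the constants in $[0,\lambda]$ and is closed under $\ell\mapsto\lambda-\ell$, then $\bar R\ge d_{\mathcal L(\mathcal A)}(\mu,\nu)$.*

The proof follows that of AS. Because it works directly with feasible triples, it does not need their appeal to compactness.

### 3.2. *Matching Signed Variation With the SK Metric*

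From now on, $\Theta\subseteq\mathbb R$, and an *interval* means the intersection of $\Theta$ with a real interval. Along a chain $t_0\le\dots\le t_K$ in $\Theta$, the *total rise* and *total fall* of a function $f$ are

$$
\sum_{k=1}^K\big(f(t_k)-f(t_{k-1})\big)_+\qquad\text{and}\qquad\sum_{k=1}^K\big(f(t_{k-1})-f(t_k)\big)_+ .
$$

Their suprema over chains are the *increasing* and *decreasing variation* of $f$. The *signed variation* $V(f)$ is the larger of the two. It is subadditive, and $V(cf)=|c|V(f)$ for constants $c$.

Let $D(t)=\mu(\theta\le t)-\nu(\theta\le t)$. The *SK metric* is

$$
d_{\rm SK}(\mu,\nu)=d_++d_-,\qquad d_+=\sup_{t\in\Theta}\big(D(t)\big)_+,\qquad d_-=\sup_{t\in\Theta}\big(-D(t)\big)_+ .
$$

**LEMMA 1:** *For any probability measures $\mu,\nu$ on $\Theta$ and any $f$ with $V(f)<\infty$,*

$$
|\mu(f)-\nu(f)|\le V(f)\,d_{\rm SK}(\mu,\nu).
\tag{5}
$$

*Moreover, $d_{\rm SK}=d_{\mathcal I}=d_{\mathcal F}$, where $\mathcal I$ is the class of indicators of intervals and $\mathcal F$ is the class of all $f:\Theta\to[0,1]$ with $V(f)\le1$.*

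Lemma 1 contains both Lemma 1 and Lemma 4 of AS. It allows the measures to have atoms and places no continuity requirement on $f$.

### 3.3. *The Resulting Bound*

The default audience in AS satisfies the following condition.

**ASSUMPTION 1:** *Every $\ell\in\mathcal L(\mathcal A)$ has $V(\ell)\le\lambda$. Every $w\in\mathcal W$ has $\omega^{-1}\le w\le\omega$ and $V(w)\le\omega-\omega^{-1}$.*

The class $\mathcal L$ is *maximally rich* if $\mathcal L(\mathcal A)$ contains every $\ell:\Theta\to[0,\lambda]$ with $V(\ell)\le\lambda$.

**COROLLARY 1** (AS, Corollary 2 With Proposition 1): *Under Assumption 1, $d_{\mathcal L(\mathcal A)}\le\lambda d_{\rm SK}$ and $d_{\mathcal W\cdot\mathcal L(\mathcal A)}\le\lambda(2\omega-\omega^{-1})d_{\rm SK}$. Hence*

$$
\bar R\le2\lambda(2\omega^2-1)\,d_{\rm SK}(\mu,\nu).
$$

*If $\mathcal L$ is also maximally rich, then $d_{\mathcal L(\mathcal A)}=\lambda d_{\rm SK}$ and $\bar R\ge\lambda\,d_{\rm SK}(\mu,\nu)$.*

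**EXAMPLE** (Guessing a Sign, Continued): Take $\mathcal L=\{L\}$ and $\mathcal W=\{1,w\}$. Each profile is monotone, and $w$ falls once and rises once, so Assumption 1 holds. Here $D=(-\eta,-\eta,0)$, so $d_{\rm SK}(\mu,\nu)=\eta$. For $\omega=2$, Corollary 1 bounds the regret by $14\lambda\eta$, whereas (4) is close to $8\lambda\eta$ when $\eta$ is small.

## 4. THE BEST CONSTANT IN THE SK BOUND

The gap in the example is slack in the bound. We remove it by comparing the agent's two posteriors directly.

### 4.1. *The Effect of Reweighting*

**LEMMA 2:** *If $\inf w>0$ and $V(w)<\infty$, then for any probability measures $\mu,\nu$ on $\Theta$,*

$$
d_{\rm SK}(\mu_w,\nu_w)\le\Big(1+\frac{V(w)}{\inf w}\Big)\,d_{\rm SK}(\mu,\nu).
$$

Under Assumption 1, the factor in parentheses is at most $\omega^2$.

**THEOREM 2** (Optimal SK Bound): *Under Assumption 1,*

$$
\bar R\le2\lambda\omega^2\,d_{\rm SK}(\mu,\nu).
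$$

*For each $\lambda>0$ and $\omega\ge1$, no smaller constant is valid for all problems satisfying Assumption 1.*

The constants in Theorem 2 and Corollary 1 agree when $\omega=1$. Their ratio tends to one half as $\omega$ grows.

### 4.2. *Implications for Reporting*

AS propose that the analyst keep a conventional report when it lies within SK distance $\tau$ of the central posterior, or of a surrogate $\mu^S$ such as a bootstrap distribution. Theorem 2 gives their guarantee for a larger threshold.

**COROLLARY 2:** *Suppose that Assumption 1 holds with $\lambda>0$, and that $d_{\rm SK}(\mu^S,\mu)\le\delta$. If $\tau\le\kappa/(2\lambda\omega^2)-\delta$, then any report $\nu$ with $d_{\rm SK}(\mu^S,\nu)\le\tau$ gives every agent regret at most $\kappa$.*

## APPENDIX: PROOFS

**PROOF OF THEOREM 1:** For $L\in\mathcal L^+$, every pair of actions counted in (1) yields a feasible triple $(L_b,L_a,w)$ of the same value, so $R(L,w)\le\bar R$. Conversely, given a feasible triple $(\ell_1,\ell_0,w)$, the loss with profile $\ell_1$ at one action $b$ and $\ell_0$ at all others lies in $\mathcal L^+$ and has $b$ as a perceived optimum, so its regret is at least the value of the triple. This proves (3), with attainment whenever (2) is attained, as it is when $C$, and hence its nonempty subset $\{(x,y)\in C:y\le0\}$, is compact. *Q.E.D.*

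**PROOF OF PROPOSITION 1:** A feasible triple has $\nu(w\ell_1-w\ell_0)\le0$, and $\mu(w)\ge\omega^{-1}$. Hence

$$
\mu_w(\ell_1-\ell_0)\le\frac{(\mu-\nu)(w\ell_1)-(\mu-\nu)(w\ell_0)}{\mu(w)}\le2\omega\,d_{\mathcal W\cdot\mathcal L(\mathcal A)}(\mu,\nu).
$$

For the lower bound, take $\ell\in\mathcal L(\mathcal A)$. The triple $(\ell,\nu(\ell),1)$ is feasible and has value $(\mu-\nu)(\ell)$. Replacing $\ell$ by $\lambda-\ell$ reverses the sign of this value. *Q.E.D.*

**PROOF OF LEMMA 1:** Write $v=V(f)$. We use Jordan's decomposition. Let $g(t)$ be the increasing variation of $f$ on $\Theta\cap(-\infty,t]$, and let $h=g-f$. For $s\le t$ in $\Theta$, the increments $g(t)-g(s)$ and $h(t)-h(s)$ are the increasing and decreasing variation of $f$ on $\Theta\cap[s,t]$. This holds because adding points to a chain cannot reduce its rise or fall, and because rise minus fall along a chain from $s$ to $t$ is $f(t)-f(s)$. After shifting $f$, $g$, and $h$ by constants, we thus have $f=g-h$ with $g,h:\Theta\to[0,v]$ nondecreasing.

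Each set $\{g\le u\}$ or $\{h\le u\}$ is empty or is the union of a nondecreasing sequence of sets $\{\theta\le t\}$ with $t\in\Theta$. Its measure under $\mu-\nu$ therefore lies in $[-d_-,d_+]$. Since $f=\int_0^v\big(1\{h\le u\}-1\{g\le u\}\big)\,du$,

$$
(\mu-\nu)(f)=\int_0^v\Big[(\mu-\nu)(h\le u)-(\mu-\nu)(g\le u)\Big]du\le v\,(d_++d_-).
$$

Applying this to $-f$ as well gives (5), so $d_{\mathcal I}\le d_{\mathcal F}\le d_{\rm SK}$.

Finally, set $D(-\infty)=0$. Then $d_++d_-$ is the supremum of $|D(t)-D(s)|=|(\mu-\nu)(s<\theta\le t)|$ over $s\le t$ in $\Theta\cup\{-\infty\}$. Hence $d_{\rm SK}\le d_{\mathcal I}$. *Q.E.D.*

**PROOF OF COROLLARY 1:** For any $s,t\in\Theta$, in either order,

$$
\big(w(t)\ell(t)-w(s)\ell(s)\big)_+\le\omega\big(\ell(t)-\ell(s)\big)_++\lambda\big(w(t)-w(s)\big)_+ .
$$

Summing along chains gives $V(w\ell)\le\omega V(\ell)+\lambda V(w)\le\lambda(2\omega-\omega^{-1})$, as in AS. The upper bounds now follow from (5) and Proposition 1.

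If $\mathcal L$ is maximally rich, then $\mathcal L(\mathcal A)=\lambda\mathcal F$ for the class $\mathcal F$ in Lemma 1. The class $\lambda\mathcal F$ contains the constants in $[0,\lambda]$ and is closed under $\ell\mapsto\lambda-\ell$. Hence $\bar R\ge d_{\mathcal L(\mathcal A)}(\mu,\nu)=\lambda d_{\rm SK}(\mu,\nu)$. *Q.E.D.*

**PROOF OF LEMMA 2:** Call an interval, or its complement in $\Theta$, an *arc*. We first show that for any arc $J$ and any $s\in\Theta\setminus J$,

$$
V(w1_J)\le V(w)+w(s).
\tag{6}
$$

Along a chain, the rise of a function $f$ minus its fall is $f(t_K)-f(t_0)$. The larger of the two therefore equals the total rise around the closed loop $t_0,\dots,t_K,t_0$. So $V(f)$ is the supremum of the total rise around such loops.

Take any loop, add the point $s$ (which cannot reduce the rise), and traverse the loop starting from $s$. If no point of the loop lies in $J$, the rise of $w1_J$ is zero. Otherwise the points in $J$ are met consecutively, say as $u_1,\dots,u_m$. Setting $u_0=s$, the rise of $w1_J$ is

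$$
w(u_1)+\sum_{j=2}^m\big(w(u_j)-w(u_{j-1})\big)_+\le w(s)+\sum_{j=1}^m\big(w(u_j)-w(u_{j-1})\big)_+\le w(s)+V(w).
$$

This proves (6).

Rescale $w$ so that $\inf w=1$, which changes neither side of the claimed inequality, and put $\Gamma=1+V(w)$. By Lemma 1, it suffices to show that $|p-q|\le\Gamma d_{\rm SK}(\mu,\nu)$, where $p=\mu_w(J)$, $q=\nu_w(J)$, and $J$ is an arc other than $\emptyset$ or $\Theta$.

Replacing $J$ by its complement if necessary, assume that $\inf_{J^c}w=1$. Write $\inf_Jw=1+c$, so that $0\le c\le V(w)$. Exchanging $\mu$ and $\nu$ if necessary, assume that $p\ge q$. Consider

$$
f=w(1_J-q)=(1-q)\,w1_J-q\,w1_{J^c}.
$$

Then $\nu(f)=0$ and $\mu(f)=\mu(w)(p-q)$. By (6),

$$
V(f)\le(1-q)\Gamma+q(\Gamma+c)=\Gamma+qc .
$$

Also, since $p\ge q$ and $1+c\le\Gamma$,

$$
\frac1{\mu(w)}=\mu_w(1/w)\le1-p+\frac p{1+c}=1-\frac{pc}{1+c}\le\frac{\Gamma-qc}{\Gamma}.
$$

Combining these estimates with (5) gives

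$$
p-q=\frac{(\mu-\nu)(f)}{\mu(w)}\le\frac{(\Gamma+qc)(\Gamma-qc)}{\Gamma}\,d_{\rm SK}(\mu,\nu)\le\Gamma\,d_{\rm SK}(\mu,\nu).
$$

*Q.E.D.*

**PROOF OF THEOREM 2:** For a feasible triple, (5) and Lemma 2 give

$$
\mu_w(\ell_1-\ell_0)\le(\mu_w-\nu_w)(\ell_1-\ell_0)\le2\lambda\,d_{\rm SK}(\mu_w,\nu_w)\le2\lambda\omega^2\,d_{\rm SK}(\mu,\nu).
$$

The running example satisfies Assumption 1 and has $d_{\rm SK}(\mu,\nu)=\eta$. By (4) and Theorem 1, it has

$$
\frac{\bar R}{d_{\rm SK}(\mu,\nu)}\ge\frac{2\lambda\omega^2}{1+2\eta(\omega^2-1)},
$$

and the right side tends to $2\lambda\omega^2$ as $\eta\downarrow0$. *Q.E.D.*

**PROOF OF COROLLARY 2:** The triangle inequality gives $d_{\rm SK}(\mu,\nu)\le\tau+\delta$. By Theorems 1 and 2, every agent's regret is at most $2\lambda\omega^2(\tau+\delta)\le\kappa$. *Q.E.D.*
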